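# WGAN with a Wide Discriminator Has Spurious Local Minima of Every Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Wasserstein GAN with 2-layer random feature networks and an infinitely wide generator, a stationary point is known to be globally optimal if the generator's range contains an open ball. We show that this fails, in a strong form, at every finite generator width. For any data distribution on $\mathbb R^n$ with $n\ge2$, a discriminator with $N$ Gaussian $\tanh$ features creates, with high probability, $\Omega(N^{n-1})$ nondegenerate spurious local minima that approximate translates of any prescribed generator. Outside a fixed ball, the nearest of them is at distance $\Theta(N/\log N)$. For data other than a point mass, we then show that even an infinitely wide generator has $\Omega(N^{n-1})$ collapsed spurious local minima, and that a discriminator of fixed width can create noncollapsed ones at any finite generator width.

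## 1 Introduction

Training a generative adversarial network (GAN) (Goodfellow et al., 2014) requires solving a non-convex minimax problem. One way to explain why gradient methods succeed is to show that the loss has no spurious stationary points.

No et al. (2021) carried out this program for a Wasserstein GAN (WGAN) (Arjovsky et al., 2017) with 2-layer random feature networks. Their finite-width theorem requires the discriminator width $N$ to be at most the data dimension $n$. For $N>n$, they prove that a stationary point is optimal if the generator is infinitely wide and its range contains an open ball. This leaves a question about networks of finite size: *at which generators can a wide discriminator create a spurious local minimum?*

In this work, we show that, up to translation and an arbitrarily small error, it does so at all of them. A generator placed at distance $R$ from the data saturates all but about $N/R$ discriminator features. The saturated features recognize the samples as fake, but they supply almost no gradient. The other features have hyperplanes passing near both the data and the generator. If these few features happen to see no difference between the two, the generator is trapped. There are about $R^{n-1}$ distinguishable places at distance $R$, and we prove that this accident occurs at many of them.

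### 1.1 Prior work

Global guarantees for GANs are available for linear or quadratic discriminators (Lei et al., 2020; Balaji et al., 2021). With random features, the loss is a squared maximum mean discrepancy (MMD), or a sketch matching loss (Schellekens & Jacques, 2020). MMD landscapes are benign for several Gaussian families (Alon et al., 2021) and for overparameterized weighted particles on the line (Logarajah et al., 2026).

On the negative side, Sun et al. (2020) find bad basins for GANs with an unrestricted discriminator. Becker et al. (2022) construct stable bad equilibria for generators made of point masses, with a kernel discriminator and well-separated data points. Baskerville et al. (2021) count critical points in a spin-glass model of a GAN.

The idea that saturation creates local minima is due to Auer et al. (1995), who construct training sets on which a single neuron has many of them. For random samples and smooth losses, Mei et al. (2018) show that empirical and population landscapes agree within a fixed ball. Wang et al. (2026) show that this can fail for nonsmooth losses. Our loss is smooth, and its spurious minima leave every fixed ball as $N$ grows.

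### 1.2 Contribution

Our main result, Theorem 7, shows that the spurious local minima of a finite-width generator become dense modulo translation. It bounds their number from below and determines the order of the distance at which they first appear. Theorem 4 gives the same count for an infinitely wide generator, where the minima we find are constant generators. Theorem 8 shows that no finite overparameterization restores the almost sure guarantee of No et al.

In contrast with the constructions above, we do not choose the data, and the discriminator weights are standard Gaussian. The key difficulty is to show that the required accident is possible for every data distribution. In particular, the few active features must hold the generator in place along the line joining it to the data. We resolve this with a rigidity lemma (Lemma 6).

## 2 Problem setup

We use the model of No et al. (2021), and our assumptions are special cases of theirs. Throughout, $n\ge2$ and $\sigma=\tanh$. The data $X\in\mathbb R^n$ has an arbitrary distribution $P_X$, with no moment assumption.

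> **(AL)** The latent vector $Z\in\mathbb R^k$ has a positive Lipschitz density, and $\mathbb E e^{c\|Z\|}<\infty$ for some $c>0$.

### 2.1 Generator class

> **(AG)** Generator features have the form $\phi(z;\kappa)=\sigma(\kappa_wz+\kappa_b)\in\mathbb R^n$. At finite width $N_g$, the features $\phi_1,\dots,\phi_n$ are constants spanning $\mathbb R^n$. The other $d=N_g-n$ features have IID parameters with a continuous positive density.

A finite-width generator is $g_\theta=\sum_{i\le N_g}\theta_i\phi_i$ with $\theta\in\mathbb R^{N_g}$. After an invertible linear change of parameters,
$$g_\theta=x+h_\vartheta,\qquad h_\vartheta=\sum_{i=1}^d\vartheta_i\big(\phi_{n+i}-\mathbb E\phi_{n+i}(Z)\big).$$
We call $x=\mathbb Eg_\theta(Z)\in\mathbb R^n$ the *location* and $\vartheta\in\mathbb R^d$ the *shape*.

An infinite-width generator is $g_\theta=\int\phi(\cdot;\kappa)\,d\theta(\kappa)$, where $\theta$ is a finite signed measure. This class contains all constants. Its local minima are defined by the total variation norm of $\theta$, which controls the supremum norm of $g_\theta$.

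### 2.2 Discriminator class

> **(AD)** The discriminator features are $\psi_j(x)=\sigma(a_j^\intercal x+b_j)$ for $1\le j\le N$, where the $w_j=(a_j,b_j)$ are IID standard Gaussian vectors in $\mathbb R^{n+1}$.

The discriminator is $\eta^\intercal\Psi$, where $\Psi=(\psi_1,\dots,\psi_N)$. For $w=(a,b)$, write $m(w)=\mathbb E\sigma(a^\intercal X+b)$. This function is continuous, and it increases strictly from $-1$ to $1$ in $b$. We split vectors as $a=(a',a_n)\in\mathbb R^{n-1}\times\mathbb R$.

### 2.3 Adversarial loss

Maximizing $\mathbb E\eta^\intercal\Psi(X)-\mathbb E\eta^\intercal\Psi(g(Z))-\frac12\|\eta\|^2$ over $\eta$ gives the generator's loss
$$J(g)=\frac12\sum_{j=1}^N\big(m(w_j)-\mathbb E\psi_j(g(Z))\big)^2 .$$
We write $J(x,\vartheta)$ at finite width and $J(x)$ for a constant generator. A local minimum or stationary point is *spurious* if it is not a global minimum.

The gradient $\nabla_xJ$ is a combination of the $a_j$ whose coefficients are nonzero multiples of the residuals. So for $N\le n$ there are almost surely no spurious stationary points, at any width and any parameter norm. We therefore consider $N>n$.

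"With high probability" means with probability tending to $1$ over the discriminator as $N\to\infty$. Unless stated otherwise, constants may depend on all the objects that stay fixed in this limit.

## 3 The loss far from the data

We first show that the generator is pulled inward up to distance of order $N/\log N$, and that distant locations are far from optimal. Fix a closed ball $\Theta\subset\mathbb R^d$. The case $d=0$ is allowed. All lemmas are proved in Appendix A.

**Lemma 1.** *Assume (AD). There are $c,R_0>0$ such that, with high probability, for all $\vartheta\in\Theta$:*

*(a) $\nabla_xJ(x,\vartheta)\ne0$ whenever $R_0\le\|x\|\le cN/\log N$;*

*(b) $J(x,\vartheta)\ge J(R_0x/\|x\|,\vartheta)+cN$ whenever $2R_0\le\|x\|\le2N$.*

Next, we introduce coordinates at distance $R\ge1$. For $v\in\mathbb Z^{n-1}$ with $\|v\|\le R$, define the invertible linear map
$$T_v(y,s)=(y+sv,\;sR),\qquad (y,s)\in\mathbb R^{n-1}\times\mathbb R .$$
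Let $K=\{\|y\|\le\frac18,\ |s-1|\le\frac18\}$, and call $T_v(K)$ *cell $v$*. Every point $x$ of a cell satisfies $R/2\le\|x\|\le2R$. The cells are disjoint, since $\|Rx'/x_n-v\|\le\frac17$ on cell $v$. Moreover,
$$a^\intercal T_v(y,s)=a'^\intercal y+\tau_v(w)s,\qquad \tau_v(w)=a'^\intercal v+Ra_n .$$

A feature is saturated on cell $v$ when $|\tau_v(w)|$ is large. Accordingly, call a continuous map $\Phi$ from $\mathbb R^{n+1}\times\mathbb R$ to a normed space a *profile* if, for some $A$,
$$\|\Phi(w,\tau)\|\le Ae^{A\|w\|-|\tau|}.\tag{1}$$
The maps used below satisfy (1) because $s\ge\frac78$ on $K$, the $h_\vartheta$ are uniformly bounded on $\Theta$, and $|\sigma^{(p)}(u)|\le C_pe^{-2|u|}$ for $p\ge1$.

**Lemma 2.** *Assume (AD). Let $\Phi$ be a profile, and let $\mathcal O$ be an open set invariant under positive scaling. Suppose $\mathcal O$ contains a sum $\sum_{i=1}^L\Phi(w_i^*,\tau_i^*)$ in which every $w_i^*$ has $a_n=0$. Then there is $C\ge1$ with the following property. If $R=R(N)$ satisfies*
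$$4CN/\log N\le R\le N,\tag{2}$$
*then, with high probability, at least $R^{n-1}e^{-CN/R}$ cells $v$ satisfy*
$$S_v:=\sum_{j=1}^N\Phi(w_j,\tau_v(w_j))\in\mathcal O .$$

Lemma 2 reduces our counting problems to finding one finite configuration of features with $a_n=0$.

## 4 Infinite-width generator

For $x_0\in\mathbb R^n$, let
$$V_{x_0}(x)=\sum_{j=1}^N\big(\psi_j(x_0)-m(w_j)\big)\psi_j(x).$$
Expanding the square in $J$ gives, for every generator $g$,
$$J(g)=J(x_0)+\mathbb E\big[V_{x_0}(g(Z))-V_{x_0}(x_0)\big]+\tfrac12\|\mathbb E\Psi(g(Z))-\Psi(x_0)\|^2.\tag{3}$$
Hence, if $x_0$ is a strict local minimum of $V_{x_0}$, then $J(g)>J(x_0)$ for all continuous $g\not\equiv x_0$ uniformly close to $x_0$.

We show that the Taylor polynomial of $V_{x_0}$ can be prescribed. Let $\tilde X$ be a random vector, which will represent the data as seen from $x_0$.

> **(Exterior point condition)** $\mathbb P(\tilde X_n\ge0)<\frac14$, and $\tilde X$ is not supported on a line through the origin.

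Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $4$ with no constant term, equipped with any norm. For $(a,u)\in\mathbb R^n\times\mathbb R$, define $\Pi(a,u)\in\mathcal P$ by
$$\Pi(a,u)(\xi)=\big(\sigma(u)-\mathbb E\sigma(a^\intercal\tilde X+u)\big)\sum_{p=1}^4\frac{\sigma^{(p)}(u)}{p!}(a^\intercal\xi)^p .$$

**Lemma 3.** *Assume the (Exterior point condition). For every bounded $\mathcal Q\subset\mathcal P$, there are $L$ and $B$ such that every $Q\in\mathcal Q$ equals $\sum_{i=1}^L\Pi(a_i,u_i)$ for some pairs with $\|(a_i,u_i)\|\le B$.*

**Theorem 4.** *Assume (AL), (AG), and (AD), and let $P_X$ not be a point mass. There are $c,C>0$ such that the following holds with high probability for every $R$ satisfying (2). At least $R^{n-1}e^{-CN/R}$ constant generators $g\equiv x$ with $R/2\le\|x\|\le2R$ are local minima of the infinite-width loss and satisfy $J(g)\ge\inf J+cN$.*

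Here and below, $R=R(N)$ is fixed before the discriminator is drawn. Taking $R=N$ gives $\Omega(N^{n-1})$ spurious local minima.

*Proof.* After permuting coordinates, $X'$ is not almost surely constant. For $\xi\in K$, put $\hat a=(a',\tau)$ and $u=\hat a^\intercal\xi+b$. Define the profile
$$\Phi(w,\tau)(\xi)=\big(\sigma(u)-m(w)\big)\big(\sigma'(u)\hat a,\ \sigma''(u)\hat a\hat a^\intercal\big).$$
Its values are pairs $(G,H)$ of a $C^1$ vector field and a continuous symmetric matrix field on $K$. At $x=T_v\xi$,
$$S_v(\xi)=\big(T_v^\intercal\nabla V_x(x),\ T_v^\intercal\nabla^2V_x(x)T_v\big).$$

Let $\mathcal O$ consist of the pairs for which $G$ has a zero $\xi$ in the interior of $K$ with $DG(\xi)$ invertible and $H(\xi)\succ0$. This set is invariant under positive scaling, and it is open by the implicit function theorem. By (3), cell $v$ contains a local minimum whenever $S_v\in\mathcal O$.

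The vector $\tilde X=(X',-1)$ satisfies the (Exterior point condition). When $a_n=0$ and $\xi=e_n$, we have $u=\tau+b$ and $m(w)=\mathbb E\sigma(\hat a^\intercal\tilde X+u)$, and the pair $(\hat a,u)$ is arbitrary. Applying Lemma 3 to the polynomial $\|\xi\|^2$ therefore gives features with $a_n=0$ whose summed profile satisfies
$$G(e_n)=0,\qquad H(e_n)=2I,\qquad DG(e_n)=2I+\sum_i\sigma'(u_i)^2\hat a_i\hat a_i^\intercal\succ0 .$$
This sum lies in $\mathcal O$, so Lemma 2 gives the count. Lemma 1(b) with $d=0$ gives the excess loss. ∎

## 5 Finite-width generator

The generators of Theorem 4 are degenerate, as Theorem 6 of No et al. (2021) requires. At finite width, this restriction disappears.

### 5.1 Wide discriminator ($N\to\infty$)

Let $Y_\vartheta$ denote the first coordinate of $h_\vartheta(Z)$. Consider the following condition on a shape $\vartheta$.

> **(Regular shape condition)** For every $\zeta\ne0$, the variable $\mathbb E[Y_\zeta\mid Y_\vartheta]$ is not almost surely zero. Moreover, no translate of $Y_\vartheta$ has the law of $X_1$.

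The first requirement says that every change of shape alters the law of $Y_\vartheta$ to first order. The condition holds generically.

**Lemma 5.** *Assume (AL) and (AG) with $N_g>n$. With probability $1$ over the generator features, almost every shape satisfies the (Regular shape condition). In particular, $h_\vartheta\not\equiv0$ for $\vartheta\ne0$. If $k\ge n$, then with probability $1$ the range of every $h_\vartheta$ with $\vartheta\ne0$ contains an open ball.*

The second requirement enters through the following rigidity statement.

**Lemma 6.** *Let $Y$ and $W$ be bounded random variables, and set*
$$\rho(t,u)=t\,\frac{\mathbb E[W\sigma'(tY+u)]}{\mathbb E\sigma'(tY+u)}.$$
*If $\mathbb E\sigma(tX_1+u+\rho(t,u))=\mathbb E\sigma(tY+u)$ for all $t,u\in\mathbb R$, then $X_1$ has the law of $Y-\mathbb EW$.*

We can now prove the main result.

**Theorem 7.** *Assume (AL), (AG), and (AD), with $n<N_g<\infty$ and $P_X$ arbitrary. For almost every draw of the generator features and every nonempty bounded open set $\mathcal U\subset\mathbb R^d$ of shapes, there are $c,C,R_0>0$ such that:*

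*(a) For every $R$ satisfying (2), with high probability $J$ has at least $R^{n-1}e^{-CN/R}$ local minima $(x,\vartheta)$ with*
$$\vartheta\in\mathcal U,\qquad R/2\le\|x\|\le2R,\qquad\nabla^2J(x,\vartheta)\succ0,\qquad J(x,\vartheta)\ge\inf J+cN .$$

*(b) With high probability, $J$ has no stationary point with $\vartheta\in\mathcal U$ and $R_0\le\|x\|\le cN/\log N$.*

*Proof.* Take $\Theta\supset\mathcal U$. Lemma 1 gives (b) and the excess loss in (a). It remains to produce the minima.

By Lemma 5, there is a regular shape $\vartheta^*\in\mathcal U$. Put $p^*=(0,1,\vartheta^*)$. On $K\times\Theta$, define
$$\ell_{w,\tau}(y,s,\vartheta)=\tfrac12\Big(m(w)-\mathbb E\sigma\big(a'^\intercal y+\tau s+a^\intercal h_\vartheta(Z)+b\big)\Big)^2 .$$
Then $\Phi(w,\tau)=\nabla\ell_{w,\tau}$ is a profile with values in the $C^1$ vector fields on $K\times\Theta$, and $S_v$ is the gradient of $J(T_v(y,s),\vartheta)$.

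Let $\mathcal O$ be the set of fields that have an interior zero with $\vartheta\in\mathcal U$ and positive definite derivative. It is open and invariant under positive scaling. By Lemma 2, it suffices to find features with $a_n=0$ whose summed loss has zero gradient and positive definite Hessian at $p^*$.

Given $a=(a',0)$ and $u\in\mathbb R$, let $b$ be the unique solution of
$$m(a,b)=\mathbb E\sigma(a^\intercal h_{\vartheta^*}(Z)+u),\tag{4}$$
and put $\tau=u-b$. The residual of this feature vanishes at $p^*$. Hence $\nabla\ell_{w,\tau}(p^*)=0$, and the Hessian at $p^*$ is the square of the linear form
$$\Lambda_{a',u}(\dot y,\dot s,\zeta)=\mathbb E\Big[\sigma'(a^\intercal h_{\vartheta^*}(Z)+u)\big(a'^\intercal\dot y+\tau\dot s+a^\intercal h_\zeta(Z)\big)\Big].$$

We claim that these forms have no common nonzero null vector. Suppose they all vanish at $(\dot y,\dot s,\zeta)$. Write $Y=Y_{\vartheta^*}$ and $W=\dot y_1+Y_\zeta$. Taking $a'=te_1$ gives
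$$t\,\mathbb E[W\sigma'(tY+u)]+\tau\dot s\,\mathbb E\sigma'(tY+u)=0\qquad\text{for all }t,u.\tag{5}$$

If $\dot s\ne0$, rescale so that $\dot s=1$. Then (5) says $b=u+\rho(t,u)$, and (4) becomes the hypothesis of Lemma 6. So a translate of $Y$ has the law of $X_1$, contradicting regularity.

Thus $\dot s=0$, and $\mathbb E[W\sigma'(Y+u)]=0$ for all $u$. The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega/2)$, which has no zeros. Therefore $\mathbb E[W\mid Y]=0$. Taking expectations gives $\dot y_1=0$, and regularity gives $\zeta=0$. Now $a'^\intercal\dot y=0$ for every $a'$, so $\dot y=0$.

This proves the claim. Consequently, some $n+d$ of the forms are linearly independent, and the corresponding features give the required sum. ∎

Cover a bounded set of shapes by finitely many small balls and take $R=N$. Then, with high probability, every shape in the set is within any prescribed distance of the shapes of $\Omega(N^{n-1})$ spurious local minima. This includes the shape of a generator that fits the data exactly, if one exists. Each minimum attracts the gradient flow. For $k\ge n$, each one with $\vartheta\ne0$ has an open ball in its range.

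Taking $R=4CN/\log N$ shows that the radius in (b) is optimal up to a constant factor. The assumption $n\ge2$ cannot be dropped: for $n=1$ and bounded data, every term of $x\,\partial_xJ$ is positive once $|x|$ exceeds a constant independent of $N$.

### 5.2 Fixed discriminator width ($N_g\gg N$ allowed)

Theorem 7 takes $N$ large relative to $N_g$. Noncollapsed spurious minima also occur in the opposite regime.

**Theorem 8.** *Assume (AL), (AG), and (AD), and let $P_X$ not be a point mass. There is $N_0$, depending only on $P_X$, such that the following holds for all $N\ge N_0$, all finite $N_g>n$, and almost every draw of the generator features. With positive probability over the discriminator, $J$ has a spurious local minimum with $\vartheta\ne0$. If $k\ge n$, the range of this generator contains an open ball.*

*Proof.* Choose $x_0$ with $\mathbb P(X_n\ge x_{0,n}-1)<\frac14$, off the line through two distinct support points of $P_X$. Then $\tilde X=X-x_0$ satisfies the (Exterior point condition). A feature $(a,b)$ contributes $\Pi(a,a^\intercal x_0+b)$ to the fourth-order Taylor polynomial of $V_{x_0}(x_0+\xi)-V_{x_0}(x_0)$.

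Let $L$ be given by Lemma 3 for
$$\mathcal Q=\{\|\xi\|^4-\delta\|\xi\|^2-E:\ 0\le\delta\le1,\ E\in\mathcal P,\ \|E\|\le1\},$$
and set $N_0=3L$. Given $N\ge N_0$, take $N-L$ copies of the feature $\sigma(t(x_n-x_{0,n}+1))$. For large $t$, their total Taylor contribution $E$ has norm at most $1$.

Put $x_1=x_0-2e_n$. Each copy contributes $-2m\,\sigma(t)$ to $J(x_0)-J(x_1)$, where $m$ is its data mean. This exceeds $1$ for large $t$. Any feature contributes at least $-2$, so $J(x_0)>J(x_1)$ whatever the other $L$ features are.

Choose those $L$ features by Lemma 3. For $\delta\in(0,1]$, we obtain a bounded family of discriminators $\mathbf w^\delta$ with
$$V_{x_0}(x_0+\xi)-V_{x_0}(x_0)=\|\xi\|^4-\delta\|\xi\|^2+O(\|\xi\|^5).$$
Along a sequence $\delta\downarrow0$, they converge to a discriminator $\mathbf w^0$ satisfying this with $\delta=0$.

For $\mathbf w^0$, the point $(x_0,0)$ is a strict local minimum of $J$, by (3) and Lemma 5. The $a_j$ span $\mathbb R^n$, since otherwise $V_{x_0}$ would be constant along a line. Hence
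$$\nabla_x^2J(x_0,0)=\sum_j\nabla\psi_j(x_0)\nabla\psi_j(x_0)^\intercal\succ0 .$$
So there is a closed ball $B$ around $(x_0,0)$ such that
$$\min_{\partial B}J>J(x_0,0),\qquad\min_BJ>J(x_1,0),\qquad\nabla_x^2J\succ0\ \text{ on }B.\tag{6}$$
These conditions are open in the discriminator weights. Fix $\delta>0$ for which $\mathbf w^\delta$ satisfies them.

For $\mathbf w^\delta$, the point $x_0$ is critical for $J(\cdot,0)$. By strict convexity, it is the only such point in $B\cap\{\vartheta=0\}$. Since $\mathbb Eh_\vartheta(Z)=0$, equation (3) gives
$$J(x_0,\vartheta)=J(x_0,0)-\delta\,\mathbb E\|h_\vartheta(Z)\|^2+O(\|\vartheta\|^4).$$
By compactness and continuity, all discriminators in a neighborhood of $\mathbf w^\delta$ satisfy (6) and have $\nabla_\vartheta^2J\prec0$ at every critical point of $J(\cdot,0)$ in $B$.

For any such discriminator, a minimizer of $J$ over $B$ is interior and spurious by (6), and it cannot have $\vartheta=0$. The neighborhood has positive Gaussian measure. The last assertion follows from Lemma 5. ∎

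## 6 Conclusion

We showed that a wide random feature discriminator creates spurious local minima near translates of every finite-width generator. The noncollapsed minima are hidden by both infinite-width limits. At infinite generator width, those with an open ball in their range are not stationary. At infinite discriminator width, inequality (7) below excludes distant stationary points of bounded shape.

Our constants are not explicit, and we do not claim that training from a standard initialization reaches these minima. We have no matching upper bound on their number. The probability in Theorem 8 may decrease with $N_g$, and it remains open whether noncollapsed minima persist for a single fixed discriminator as $N_g\to\infty$.

## A Omitted proofs

### A.1 Proof of Lemma 1

Write $x=R\omega$ with $\|\omega\|=1$, and let $F(\tau)=\mathbb E\sigma(\tau+a^\intercal h_\vartheta(Z)+b)$. Then
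$$x^\intercal\nabla_xJ=\sum_{j=1}^ND(w_j,a_j^\intercal x),\qquad D(w,\tau)=(F(\tau)-m(w))F'(\tau)\,\tau .$$
Let $H\ge1$ bound $\|h_\vartheta(z)\|$ for $\vartheta\in\Theta$, and put $\Gamma=H\|a\|+|b|$. From $|u|\sigma'(u)\le1$ and $\sigma'(u)\le\min(1,4e^{-2|u|})$, we get
$$|D|\le2(1+\Gamma),\qquad|D|\le8|\tau|e^{2\Gamma-2|\tau|}.$$

**Step 1. The mean.** Decompose $a=a_\perp+(\tau/R)\omega$, and realize $a_\perp$ as $(I-\omega\omega^\intercal)\tilde a$ with $\tilde a$ standard Gaussian. Then
$$R\,\mathbb ED=\frac1{\sqrt{2\pi}}\,\mathbb E_{\tilde a,b}\int D\big((a_\perp+\tau\omega/R,\,b),\tau\big)e^{-\tau^2/2R^2}\,d\tau .$$
For $R\ge2H$, the integrand is dominated by $8|\tau|e^{2H\|\tilde a\|+2|b|-|\tau|}$. So the right side is continuous in $(1/R,\omega,\vartheta)$ on the compact set $[0,\frac1{2H}]\times S^{n-1}\times\Theta$.

At $1/R=0$, the weight $w=(a_\perp,b)$ does not depend on $\tau$. Integration by parts and $\mathbb Eh_\vartheta(Z)=0$ give
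$$\int\tau FF'\,d\tau=\frac12\int(1-F^2)\,d\tau,\qquad\int\tau F'\,d\tau=-2b .$$
Therefore
$$\int D\,d\tau=\frac12\int(1-F^2)\,d\tau+2b\,m(w).$$
The first term is positive. The second has nonnegative mean, because $m$ increases in $b$ and $b$ is centered and independent of $a_\perp$. By compactness, there are $c_0>0$ and $R_0\ge1$ such that
$$\mathbb ED\ge2c_0/R\qquad\text{for all }R\ge R_0,\ \omega\in S^{n-1},\ \vartheta\in\Theta.\tag{7}$$

**Step 2. Concentration.** The two bounds on $D$ show that $D^2e^{|D|}$ satisfies a bound of the form (1). The same change of variables then gives $\mathbb E[D^2e^{|D|}]\le A/R$. Take $t=\min(1,c_0/A)$. Since $e^{-r}\le1-r+r^2e^{|r|}$, we obtain $\mathbb Ee^{-tD}\le e^{-c_0t/R}$. By Markov's inequality,
$$\mathbb P\big(x^\intercal\nabla_xJ\le c_0N/R-u\big)\le e^{-tu}.$$

With high probability, $\max_j\|w_j\|\le\sqrt N$. On this event, $x^\intercal\nabla_xJ-c_0N/\|x\|$ is $O(N^3)$-Lipschitz on $\{R_0\le\|x\|\le2N\}\times\Theta$. This set has an $N^{-3}$-net of polynomial size. A union bound shows that, for a large constant $C_0$ and with high probability,
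$$x^\intercal\nabla_xJ(x,\vartheta)\ge c_0N/\|x\|-C_0\log N$$
on the whole set. This proves (a).

Integrating along a ray, for $2R_0\le R\le2N$ we get
$$J(R\omega,\vartheta)-J(R_0\omega,\vartheta)\ge\frac{c_0N}{2R_0}-C_0\log N\,\log(2N),$$
which proves (b). ∎

### A.2 Proof of Lemma 2

Write $\lambda=N/R\in[1,\log N]$, $\Phi_v(w)=\Phi(w,\tau_v(w))$, and $\Phi^*=\sum_i\Phi(w_i^*,\tau_i^*)$. Choose $\varepsilon>0$ such that $\mathcal O$ contains the open $\varepsilon$-ball around $\Phi^*$. Throughout, $N$ is large.

**Step 1. Moment bounds.** After enlarging $A$, we have
$$\mathbb E\|\Phi_v\|\le\frac AR,\qquad\mathbb E\big[\|\Phi_v\|\,\|\Phi_{v'}\|\big]\le\frac A{R(1+\|v-v'\|)}.\tag{8}$$
Indeed, the Gaussian density times any fixed exponential of $\|w\|$ is $O(e^{-(\|a'\|^2+b^2)/4})$. Replacing the variable $a_n$ by $\tau=\tau_v(w)$ produces the factor $1/R$, and (1) gives the first bound. For the second, use
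$$\int e^{-|\tau|-|\tau+r|}\,d\tau=(1+|r|)e^{-|r|},\qquad r=a'^\intercal(v'-v),$$
and then integrate over $a'$ and $b$.

**Step 2. One cell.** Choose $\delta>0$ such that moving each coordinate of $(w_i^*,\tau_i^*)$ by at most $\delta$ changes $\Phi$ by at most $\varepsilon/4L$. In $(a',b,\tau)$-space, choose pairwise disjoint nonempty open boxes $D_1,\dots,D_L$, with $D_i$ within $\delta$ of the corresponding coordinates of $(w_i^*,\tau_i^*)$. Let
$$B_i^v=\{w:(a',b,\tau_v(w))\in D_i\}.$$

We have $a_n=(\tau_v(w)-a'^\intercal v)/R$. So there is $\gamma\in(0,1]$ such that $|a_n|\le\delta$ on every $B_i^v$ whenever
$$v\in\mathcal I=\{v\in\mathbb Z^{n-1}:\|v\|\le\gamma R\}.$$
For these $v$, enlarging $A$ again, $1/(AR)\le\mathbb P(w\in B_i^v)\le A/R$.

Let $M=\lceil16A\lambda/\varepsilon\rceil$. Let $E_v$ be the event that each $B_i^v$ contains exactly $M$ of the $w_j$. Since $LM\le N/2$ and $M=O(\lambda)$, the multinomial formula gives
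$$\mathbb P(E_v)\ge\Big(\frac\lambda{2AM}\Big)^{LM}e^{-2LA\lambda}\ge e^{-C_1\lambda}$$
for a constant $C_1\ge1$.

Given $E_v$, each remaining feature has the law of $w$ conditioned to avoid the sets $B_i^v$. That conditioning event has probability at least $\frac12$. By (8), the sum of $\|\Phi_v\|$ over the remaining features has conditional mean at most $2A\lambda$. It is therefore at most $4A\lambda\le M\varepsilon/4$ with conditional probability at least $\frac12$. In that case, $\|S_v/M-\Phi^*\|\le\varepsilon/2$.

Define
$$I_v=\big(1-\|S_v/M-\Phi^*\|/\varepsilon\big)_+ .$$
Then $I_v\le\mathbf 1\{S_v\in\mathcal O\}$ and $\mathbb EI_v\ge\frac14e^{-C_1\lambda}$.

**Step 3. Many cells.** Let $\Sigma=\sum_{v\in\mathcal I}I_v$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that
$$\operatorname{Var}\Sigma\le\frac12\sum_j\mathbb E(\Sigma-\Sigma^{(j)})^2,$$
where $\Sigma^{(j)}$ is computed with $w_j$ replaced by an independent copy $\tilde w_j$. This replacement changes $I_v$ by at most $(\|\Phi_v(w_j)\|+\|\Phi_v(\tilde w_j)\|)/\varepsilon$. By (8),
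$$\operatorname{Var}\Sigma\le\frac{2N}{\varepsilon^2}\sum_{v,v'\in\mathcal I}\frac A{R(1+\|v-v'\|)}=O\Big(\lambda|\mathcal I|^2\,\frac{\log R}R\Big).$$
By Chebyshev's inequality, $\Sigma\ge\frac18|\mathcal I|e^{-C_1\lambda}$ except with probability $O(\lambda e^{2C_1\lambda}\log R/R)$.

Since $|\mathcal I|=\Omega(R^{n-1})$ and $\lambda\ge1$, there is $C\ge C_1$ with $\frac18|\mathcal I|e^{-C_1\lambda}\ge R^{n-1}e^{-C\lambda}$. Under (2), $e^{2C_1\lambda}\le\sqrt N$. The failure probability is therefore $O(N^{-1/2}\log^3N)$. ∎

### A.3 Proof of Lemma 3

**Step 1. The nonnegative combinations of the $\Pi(a,u)$ fill $\mathcal P$.** Otherwise, some nonzero linear functional is nonnegative on all of them. Its value on $\xi\mapsto(a^\intercal\xi)^p/p!$ is a homogeneous polynomial $q_p(a)$ of degree $p$. Powers of linear forms span $\mathcal P$, so there is a largest $D$ with $q_D\not\equiv0$. For all $(a,u)$,
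$$\big(\sigma(u)-\mathbb E\sigma(a^\intercal\tilde X+u)\big)\sum_{p=1}^D\sigma^{(p)}(u)q_p(a)\ge0.\tag{9}$$

Suppose $D\ge2$. The function $a\mapsto\mathbb P(a^\intercal\tilde X\ge0)$ is upper semicontinuous, so it is below $\frac14$ near $e_n$. Choose such an $a$ with $q_D(a)\ne0$. For every $u$,
$$\limsup_{t\to\infty}\mathbb E\sigma(ta^\intercal\tilde X+u)<-\tfrac12 .$$
Apply (9) to $(ta,u)$ and let $t\to\infty$. We get $\sigma^{(D)}(u)q_D(a)\ge0$ whenever $\sigma(u)>-\frac12$. But $\sigma''$ and $\sigma^{(4)}$ change sign at $0$, and $\sigma'''$ changes sign where $\sigma=1/\sqrt3$. This is a contradiction.

Suppose $D=1$, and write $q_1(a)=\gamma^\intercal a$. By (9) and continuity, the first factor vanishes for $a\perp\gamma$. Replace such an $a$ by $ta$ and let $t\to\infty$. For all $u$,
$$\sigma(u)=\mathbb P(a^\intercal\tilde X>0)-\mathbb P(a^\intercal\tilde X<0)+\mathbb P(a^\intercal\tilde X=0)\,\sigma(u).$$
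Hence $a^\intercal\tilde X=0$ almost surely. So $\tilde X$ is supported on $\mathbb R\gamma$, again a contradiction.

**Step 2. Removing the coefficients.** Apply Step 1 to a basis of $\mathcal P$ and its negatives. This gives finitely many pairs $p_i=(a_i,u_i)$ and continuous functions $c_i:\mathcal P\to[0,\infty)$ with $P=\sum_ic_i(P)\Pi(p_i)$. Writing $\{\cdot\}$ for the fractional part, define
$$\Xi(P)=\sum_i\Big(\lfloor c_i(P)\rfloor\,\Pi(p_i)+\Pi\big(\{c_i(P)\}\,p_i\big)\Big).$$
Since $\Pi$ is continuous and $\Pi(0)=0$, the map $\Xi$ is continuous. Also, $\|\Xi(P)-P\|\le A$ for a constant $A$.

For $Q\in\mathcal Q$, the map $P\mapsto Q+P-\Xi(P)$ sends the closed $A$-ball around $Q$ into itself. By Brouwer's theorem, $\Xi(P)=Q$ for some $P$ in that ball. Counted with multiplicity, the number of terms in $\Xi(P)$ is bounded uniformly over $Q\in\mathcal Q$. Padding with copies of $\Pi(0)$ completes the proof. ∎

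### A.4 Proof of Lemma 5

Let $\varphi_i=\sigma(\alpha_i^\intercal Z+\beta_i)$ be the first coordinate of $\phi_{n+i}(Z)$. Almost surely $\alpha_1\ne0$. Put $T=\alpha_1^\intercal Z$.

We claim that $1,\mathbb E[\varphi_1\mid T],\dots,\mathbb E[\varphi_d\mid T]$ are almost surely linearly independent. This is clear for the first two. Given the first $i-1$ features, choose a nonzero bounded variable $f(T)$ orthogonal to $1$ and to $\mathbb E[\varphi_l\mid T]$ for all $l<i$. This is possible because $T$ has a density.

By (AL), the Fourier transform $\alpha\mapsto\mathbb E[f(T)e^{\mathrm i\alpha^\intercal Z}]$ is real analytic. It is not identically zero, so it is nonzero for almost every $\alpha$. For such $\alpha$, the real analytic function
$$\beta\mapsto\mathbb E[f(T)\sigma(\alpha^\intercal Z+\beta)]$$
is nonconstant, because the Fourier transform of $\sigma'$ has no zeros. It therefore has countably many zeros. By Fubini's theorem, $\mathbb E[f(T)\varphi_i]\ne0$ almost surely, and the claim follows by induction.

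Thus the first requirement of the (Regular shape condition) holds at $\vartheta=e_1$. Since $Y_\vartheta$ is bounded, this requirement is equivalent to the vectors $(\mathbb E[Y_{e_i}Y_\vartheta^p])_{i\le d}$, for $p\ge0$, spanning $\mathbb R^d$. Some determinant formed from these vectors is nonzero at $e_1$. It is a polynomial in $\vartheta$, so it is nonzero almost everywhere. The second requirement also holds almost everywhere, because the nonzero quadratic form $\operatorname{Var}Y_\vartheta$ takes any given value only on a null set.

Finally, let $k\ge n$. Write $\alpha_{il}^\intercal z+\beta_{il}$ for the $l$-th preactivation of $\phi_{n+i}$, and $\bar\alpha_{il}$ for the first $n$ entries of $\alpha_{il}$. The Jacobian determinant of $h_\vartheta$ in $z_1,\dots,z_n$ is
$$\sum_{i_1,\dots,i_n}\det(\bar\alpha_{i_11},\dots,\bar\alpha_{i_nn})\prod_{l=1}^n\vartheta_{i_l}\,\sigma'(\alpha_{i_ll}^\intercal z+\beta_{i_ll}).$$

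Almost surely, the $\alpha_{il}$ are linearly independent over $\mathbb Q$. Exponentials with distinct exponents are linearly independent, so the functions $e^{2\alpha_{il}^\intercal z}$ are algebraically independent. So are the functions $\sigma'(\alpha_{il}^\intercal z+\beta_{il})$, each being a nonconstant rational function of one exponential.

The monomial indexed by $(i,\dots,i)$ has coefficient $\vartheta_i^n\det(\bar\alpha_{i1},\dots,\bar\alpha_{in})$, and these determinants are almost surely nonzero. So for every $\vartheta\ne0$, the Jacobian determinant is nonzero somewhere. The inverse function theorem then gives an open ball in the range. ∎

### A.5 Proof of Lemma 6

Define
$$M_Y(t)=\mathbb Ee^{2tY},\qquad M_X(t)=\mathbb Ee^{2tX_1},\qquad G(t)=\frac{2t\,\mathbb E[We^{2tY}]}{M_Y(t)}.$$
Fix $t$, put $\Delta=G(2t)-2G(t)$, and let $q=e^{2u}\to0$. The expansion $\sigma'(r)=4e^{2r}-8e^{4r}+O(e^{6r})$ gives
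$$2\rho(t,u)=G(t)-q\Delta\frac{M_Y(2t)}{M_Y(t)}+O(q^2).$$
Hence $\tilde q=qe^{2\rho(t,u)}$ satisfies
$$\tilde q=qe^{G(t)}\Big(1-q\Delta\frac{M_Y(2t)}{M_Y(t)}+O(q^2)\Big).$$

Since $(1+\sigma(r))/2=e^{2r}/(1+e^{2r})$, the hypothesis reads
$$\mathbb E\frac{\tilde qe^{2tX_1}}{1+\tilde qe^{2tX_1}}=\mathbb E\frac{qe^{2tY}}{1+qe^{2tY}}.\tag{10}$$
Divide by $\tilde q$ and let $q\to0$. By monotone convergence,
$$M_X(t)=e^{-G(t)}M_Y(t)<\infty\qquad\text{for every }t.\tag{11}$$

We may therefore expand both sides of (10) to second order, using $|r/(1+r)-r+r^2|\le r^3$ for $r\ge0$. Substituting (11) at $t$ and $2t$ gives
$$qM_Y(t)-q^2(\Delta+e^{-\Delta})M_Y(2t)=qM_Y(t)-q^2M_Y(2t)+O(q^3).$$
So $\Delta+e^{-\Delta}=1$, which forces $\Delta=0$.

Thus $G(2t)=2G(t)$ for all $t$, and
$$G(t)=\lim_{j\to\infty}2^jG(2^{-j}t)=2t\,\mathbb EW .$$
By (11), $X_1$ and $Y-\mathbb EW$ have the same everywhere finite moment generating function, and hence the same law. ∎
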